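# LOWER BOUNDS FOR RELAXATIONS OF 0-1 QUADRATIC PROGRAMMING WITH SUBEXPONENTIALLY MANY LOCAL MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\pm1$ quadratic program can be bounded by maximizing a diagonally shifted objective over a compact set $K\supseteq\{-1,1\}^n$ and then optimizing the shift. Poljak and Wolkowicz showed that three such relaxations, one of them the sphere, give the same bound. We study all compact $K\subset\mathbb R^n$ that are chosen before the objective. If almost every quadratic has at most $2^{o(n)}$ local maximizers on $K$, then the worst-case ratio of the bound is asymptotically no better than that of the sphere, both for max-cut and for positive semidefinite objectives. If it has at most $N$ local maximizers, then the worst-case ratio for objectives with zero diagonal is $\Omega(\log(n/\log 2N))$. In contrast, for every $\delta>0$ there are sets with $N\le 2^{\delta n}$ for which this last ratio is bounded. No complexity assumption is used, and $K$ need not be convex, symmetric or semialgebraic.

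**Key words:** quadratic boolean programming, lower bounds, trust region subproblems, local maxima, invariance principle.

**AMS Subject Classification:** Primary: 90C09, 90C26; Secondary: 90C20, 90C22, 60E15.

## 1 INTRODUCTION

Let $Q$ be a symmetric matrix of order $n$. Our subject is the problem
$$(P)\qquad \mu^*(Q):=\max\ x^\top Qx,\quad x\in F:=\{-1,1\}^n. \tag{1.1}$$
We omit the linear term, since our lower bounds hold without it. Every compact set $K$ with $F\subseteq K\subset\mathbb R^n$ yields an upper bound
$$B_K(Q):=\inf_{u\in\mathbb R^n}\ \max_{x\in K}\Big\{x^\top Qx+\sum_i u_i(1-x_i^2)\Big\}. \tag{1.2}$$
We call such a $K$ a *relaxed set*.

This is the framework of Poljak and Wolkowicz [21]. They treated the sphere $\|x\|^2=n$, the box with $u$ restricted to make the objective concave, and an eigenvalue relaxation, and they proved that the three bounds coincide. The common value is the semidefinite bound, see [20],
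$$B(Q)=\max\{\operatorname{trace}QX:\ X\succeq0,\ X_{ii}=1\ \forall i\}. \tag{1.3}$$
The worst case of $B/\mu^*$ is known. It is $1/\alpha_{GW}$ for Laplacians of weighted graphs, where $\alpha_{GW}=0.878\ldots$ [8, 9]. It is $\pi/2$ for $Q\succeq0$ [2, 18]. It is of order $\log n$ for matrices with zero diagonal [1, 7, 17].

Could another choice of $K$ do better? The choice $K=F$ is exact, so some condition is needed. Convexity is not the right one, because the sphere is not convex. The sphere is useful because a generic quadratic has few local maximizers on it. This property is shared by sets defined by a fixed number of quadratic constraints, over which one can also optimize in polynomial time [4, 6]. We therefore measure a relaxed set by
$$N(K):=\sup_{\deg g\le2}\ \#\big\{\text{connected components of }\{x\in K: g(x)\ge0\}\big\}, \tag{1.4}$$
and we write $\ell(K):=\log_2(2N(K))$. If almost every quadratic has at most $N$ local maximizers on $K$, then $N(K)\le N$. The sphere has $N(K)\le 2n$, while $N(F)=2^n$.

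We prove the following, for sets $K$ that are fixed before $Q$ is given.

- If $\ell(K)=o(n)$, then the worst case of $B_K/\mu^*$ is at least $1/\alpha_{GW}-o(1)$ for max-cut and at least $\pi/2-o(1)$ for $Q\succeq0$. Moreover $B_K\ge(1-o(1))B$ with high probability for Gaussian $Q$ (Corollaries 5.1 and 5.2).
- For matrices with zero diagonal, the worst case is at least $c\log(n/\ell(K))$ (Theorem 6.1). So for fixed $\gamma>0$ the sphere has the best order among all sets with $\ell(K)\le n^{1-\gamma}$.
- For every $\delta>0$ and large $n$, there is a set with $\ell(K)\le\delta n$ whose ratio on matrices with zero diagonal is bounded in terms of $\delta$ alone (Example 6.1).

The first statement covers every relaxed set defined by $o(n)$ linear or quadratic constraints, and every union of $2^{o(n)}$ such sets. It matters that $K$ is fixed first, because adding the single constraint $x^\top Qx\le\mu^*(Q)$ to the sphere makes the bound exact for that $Q$. We can, however, let $Q$ select $K$ from a list of $2^n$ sets (Remark 4.1).

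The earlier limits on improving (1.3) that we know of are of two kinds. Hardness of approximation concerns efficient algorithms and rests on a complexity assumption. For the constant $\alpha_{GW}$ see [11], and the recent preprint [19], which states NP-hardness. Unconditional results concern hierarchies and linear or semidefinite formulations of limited size, see e.g. [14, 25]. Neither kind applies here, since a bound on $N(K)$ supplies neither an algorithm nor a formulation. Local maxima of low-rank versions of (1.3) have also been studied, e.g. in [15], but there the aim is to reach the value $B$. We are not aware of an earlier lower bound on $B_K$ in terms of local maxima.

In Section 2 we show that a set with few components which contains all sign vectors must reach away from them in many coordinates. In Section 3 this becomes an invariance principle, which lets us replace random signs by other symmetric variables of variance one. In Section 4 we deduce that $K$ carries a distribution that is close to a Gaussian sample and satisfies $\mathbb Ex_i^2=1$ exactly. Such a distribution cancels every shift $u$. Sections 5 and 6 derive the lower bounds.

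### 1.1 Preliminaries

The letters $c,C,C_0,\ldots$ denote positive absolute constants; $c$ and $C$ may change from line to line. We write $e$ for the vector of ones and $e_j$ for the unit vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. For $v,w\in\mathbb R^m$ we put
$$\langle v,w\rangle_{\rm av}:=v^\top w/m,\qquad \|v\|_{\rm av}:=\|v\|/\sqrt m.$$
The letter $\xi$ denotes a vector of independent uniform signs. The Wasserstein distances are $W_1$ and $W_2$.

A random vector $x$ is *admissible* for $K$ if it takes values in $K$ and $\mathbb Ex_i^2=1$ for all $i$. Taking expectations in (1.2) gives
$$B_K(Q)\ge\mathbb E\,x^\top Qx\quad\text{for every admissible }x. \tag{1.5}$$

We use Talagrand's inequality, see [13, Chapter 4]. Let $Z$ have independent coordinates in $[-R,R]$, and let $\phi$ be convex and $L$-Lipschitz on the corresponding box. Then
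$$\Pr\{|\phi(Z)-\mathbb E\phi(Z)|\ge s\}\le C\exp\big(-cs^2/(LR)^2\big). \tag{1.6}$$

We also use two facts about an $m\times T$ matrix $G$ with independent standard normal entries, see [23, Chapters 7 and 8]. First, $\|G\|\le\sqrt m+\sqrt T+s$ with probability at least $1-2e^{-cs^2}$. Second, the fraction of rows of $G$ in a half-space is close to its Gaussian measure: the supremum of the error over all half-spaces has expectation at most $C\sqrt{T/m}$.

## 2 RELAXED SETS - Counting Components

Call a convex function $h:\mathbb R^m\to\mathbb R$ *$N$-tame* if the set
$$\{a\in A:\ h(z(a))-\lambda\|a\|^2\ge\tau\} \tag{2.1}$$
has at most $N$ components for every $k$, every affine map $z:\mathbb R^k\to\mathbb R^m$, every affine subspace $A\subseteq\mathbb R^k$, every $\lambda>0$ and every $\tau$. Tameness is preserved when $h$ is multiplied by a positive number or composed with an affine map. In particular, it is preserved when some variables are fixed.

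**Lemma 2.1** *Let $K,K'$ be relaxed sets.*

1. *If almost every polynomial of degree at most two has at most $N$ local maximizers on $K$, then $N(K)\le N$.*
2. *$N(K\cup K')\le N(K)+N(K')$. If $K$ is defined by $s$ weak inequalities of degree at most two, where $1\le s\le n/2-1$, then $N(K)\le(Cn/s)^{s+1}$.*
3. *For every $m\times n$ matrix $M$ and every $g$ of degree at most two, the function $h(z):=\max_{x\in K}\{z^\top Mx+g(x)\}$ is $N(K)$-tame.*

**Proof:** 1. Suppose that $\{x\in K:g(x)\ge0\}$ has more than $N$ components. Then it is a disjoint union of $N+1$ nonempty compact sets. Surround these by open sets $O_j$ with disjoint closures. By compactness, $g\le-3\gamma$ on $K\setminus\bigcup_jO_j$ for some $\gamma>0$.

If $|g'-g|<\gamma$ on $K$, then the maximum of $g'$ over $K\cap\overline{O_j}$ is attained in $O_j$, and so at a local maximizer on $K$. Hence all quadratics in a nonempty open set have more than $N$ local maximizers.

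2. The first claim is immediate. Basu and Kettner [5] proved that a subset of $\mathbb R^n$ defined by $s'$ weak inequalities of degree at most two, $2\le s'\le n/2$, has at most $(Cn/s')^{s'}$ components. Take $s'=s+1$.

3. The polynomial $p(x,a):=z(a)^\top Mx+g(x)-\lambda\|a\|^2$ has degree at most two. For fixed $x$ it is strictly concave in $a$, and its maximizer $a(x)$ over $A$ is affine in $x$. Therefore
$$S:=\{x\in K:\ p(x,a(x))\ge\tau\}$$
has at most $N(K)$ components.

Every point $(x,a)$ of $S':=\{(x,a)\in K\times A:p(x,a)\ge\tau\}$ is joined by a segment in $S'$ to $(x,a(x))$, which lies on the graph of $a(\cdot)$ over $S$. So $S'$ has at most $N(K)$ components. The set (2.1) is the projection of $S'$. □

The next lemma is the only place where a bound on the number of components is exploited.

**Lemma 2.2** *Let $0<b_1<1<b_2$ and $k\ge4\log_2(2N)$, and put*
$$D:=\{a\in\mathbb R^k:\ b_1\le|a_j|\le b_2\ \forall j\}.$$
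*Let $Z\subseteq\mathbb R^k$ be a closed set containing $\{-1,1\}^k$, such that $Z\cap A$ has at most $N$ components for every affine subspace $A$. Then some $a\in Z\cap D$ has $|a_j|\in\{b_1,b_2\}$ for at least $k/10$ indices $j$.*

**Proof:** Call a coordinate *tight* if $|a_j|\in\{b_1,b_2\}$. The set $D$ consists of $2^k$ disjoint boxes, and each of them meets $Z$. In each box $E$ choose a point of $Z\cap E$ with the largest number of tight coordinates. Let $A_E$ be the affine subspace obtained by fixing these coordinates at their values.

The set $Z\cap A_E\cap E$ is nonempty and closed. By maximality, none of its points has a further tight coordinate, so it is also open in $Z\cap A_E$. Hence it contains a component of $Z\cap A_E$. Since the boxes are disjoint, at most $N$ of them give the same subspace.

If the conclusion failed, counting the possible subspaces would give
$$2^k\le N\sum_{j\le k/10}\binom kj4^j\le2^{k/4}\,2^{0.47k}\,2^{k/5}<2^k .$$
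Here we used that the binary entropy of $1/10$ is less than $0.47$. □

Counting cells by the components of intersections of their walls goes back to Warren [24]. Conditions like (1.4), with balls in place of general quadrics, appear in geometry as two-piece properties, see Banchoff [3].

## 3 INVARIANCE - From Signs to Other Variables

Throughout this section $h:\mathbb R^m\to\mathbb R$ is convex, $N$-tame, and $L$-Lipschitz on $[-R,R]^m$. We put $\ell:=\log_2(2N)$. For a probability measure $\nu$ on $[0,R^2]$ let
$$\Phi(\nu):=\mathbb E\,h\big(\xi_1\sqrt{t_1},\ldots,\xi_m\sqrt{t_m}\big),$$
where the $t_i$ have law $\nu$ and all variables are independent. We first show that a fixed magnitude can be split into two with the same mean square.

**Lemma 3.1** *Let $0\le\alpha<\theta<\beta\le R^2$. Let $\nu_0$ be the point mass at $\theta$, and let $\nu_1$ be the law on $\{\alpha,\beta\}$ with mean $\theta$. Then*
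$$\Phi(\nu_1)\ge\Phi(\nu_0)-CLR\sqrt m\,(\ell/m)^{1/54}.$$

**Proof:** After replacing $h(z)$ by $h(\sqrt\beta z)/(LR\sqrt m)$, we may assume that $\beta=1$ and that $h$ is $m^{-1/2}$-Lipschitz on $[-1,1]^m$. Since $(\sqrt t-\sqrt{t'})^2\le|t-t'|$, laws on $[\alpha,1]$ then satisfy
$$|\Phi(\nu)-\Phi(\nu')|\le W_1(\nu,\nu')^{1/2}\le1. \tag{3.1}$$
Put
$$k:=\lceil4\ell\rceil,\qquad\rho:=(k/m)^{1/3},\qquad\kappa:=C_1\rho^{1/18},$$
where $C_1\ge1$ is chosen below. It suffices to show $\Phi(\nu_1)\ge\Phi(\nu_0)-4\kappa$. By (3.1) we may assume $\kappa\le1/2$, and hence $\rho\le1$.

*Step 1: an extremal law.* Let $\nu$ maximize the weakly continuous functional
$$J(\nu):=\Phi(\nu)+\kappa\int t^2\,d\nu-\kappa^{-4}\Big(\int t\,d\nu-\theta\Big)^2$$
over the laws on $[\alpha,1]$. From $J(\nu)\ge J(\nu_0)\ge\Phi(\nu_0)$ and (3.1) we get
$$\Phi(\nu)\ge\Phi(\nu_0)-\kappa,\qquad\Big|\int t\,d\nu-\theta\Big|\le2\kappa^2. \tag{3.2}$$
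Let $I:=[\alpha+\kappa^2,1-\kappa^2]$, which may be empty, and let $\eta:=\kappa^9/2$. We claim that
$$\nu(I)<\eta. \tag{3.3}$$

The claim implies the lemma. Moving each point to the nearer of $\alpha$ and $1$ costs at most $2\kappa^2$ in $W_1$. The resulting law on $\{\alpha,1\}$ has mean within $4\kappa^2$ of $\theta$, so its $W_1$ distance to $\nu_1$ is at most $4\kappa^2$. Thus $W_1(\nu,\nu_1)\le6\kappa^2$, and (3.1) and (3.2) give $\Phi(\nu_1)\ge\Phi(\nu_0)-4\kappa$.

Suppose from now on that (3.3) fails. We shall find a law with a larger value of $J$.

*Step 2: a family of perturbations.* Independently for each $i\le m$, draw $t_i$ from $\nu$, a uniform sign $\xi_i$, and a uniform label $j(i)\in\{1,\ldots,k\}$. If $t_i\in I$, mark $i$ with probability $\eta/\nu(I)$. Define a random affine map $z:\mathbb R^k\to\mathbb R^m$ by
$$z_i(a):=\begin{cases}\xi_i\sqrt{t_i}\;a_{j(i)}&\text{if $i$ is marked,}\\ \xi_i\sqrt{t_i}&\text{otherwise.}\end{cases}$$
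Let $D:=\{a:\ |a_j^2-1|\le\kappa^2\ \forall j\}$. For fixed $a\in D$ the coordinates of $z(a)$ are independent and symmetric. Their squares have a common law $\nu^a$, which is supported in $[\alpha,1]$ by the choice of $I$. Therefore $\mathbb Eh(z(a))=\Phi(\nu^a)$. For $a\in\{-1,1\}^k$ we have $\nu^a=\nu$.

On $D$, both $h(z(a))$ and its expectation are 1-Lipschitz for the maximum norm. In this norm $D$ has a $\rho$-net of at most $(C/\rho)^k$ points. By (1.6), a deviation of $C_2\rho$ at a given point has probability at most
$$C\exp(-cC_2^2\rho^2m)=C\exp(-cC_2^2k/\rho).$$
For a large constant $C_2$, a union bound shows that some realization of $z$ satisfies
$$|h(z(a))-\Phi(\nu^a)|\le C_3\rho\quad\text{for all }a\in D, \tag{3.4}$$
with $C_3:=C_2+2$. This constant does not depend on $C_1$.

*Step 3: the change in $J$.* Put
$$d_1(a):=\frac1k\sum_j(a_j^2-1),\qquad d_2(a):=\frac1k\sum_j(a_j^2-1)^2,$$
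so that $d_1^2\le d_2$. For $p=1,2$ let $\sigma_p:=\frac{\eta}{\nu(I)}\int_It^p\,d\nu$. Then $\sigma_1\le\eta$ and $\sigma_2\ge\eta\kappa^4$.

Passing from $\nu$ to $\nu^a$ adds $\sigma_1d_1$ to the mean and $\sigma_2(2d_1+d_2)$ to the second moment. With
$$\lambda:=2\kappa^{-4}\sigma_1\Big(\int t\,d\nu-\theta\Big)-2\kappa\sigma_2,$$
which does not depend on $a$, we obtain
$$\begin{aligned}J(\nu^a)-J(\nu)&=\Phi(\nu^a)-\Phi(\nu)-\lambda d_1(a)+\kappa\sigma_2d_2(a)-\kappa^{-4}\sigma_1^2d_1(a)^2\\&\ge\Phi(\nu^a)-\Phi(\nu)-\lambda d_1(a)+\tfrac14\kappa^{14}d_2(a).\end{aligned} \tag{3.5}$$

*Step 4: an improving perturbation.* Suppose first that $\lambda\le0$. The function $b\mapsto\mathbb Eh(z(be))$ is convex and even, so it is nondecreasing for $b\ge0$. For $a=\sqrt{1+\kappa^2}\,e$ we therefore have $\Phi(\nu^a)\ge\Phi(\nu)$, and the right side of (3.5) is positive.

Now suppose that $\lambda>0$. Fix a realization satisfying (3.4), and let
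$$Z:=\{a\in\mathbb R^k:\ h(z(a))-\lambda d_1(a)\ge\Phi(\nu)-C_3\rho\}.$$
This set is closed, and by (3.4) it contains $\{-1,1\}^k$. Since $d_1(a)=\|a\|^2/k-1$ and $h$ is tame, each affine section of $Z$ has at most $N$ components. Lemma 2.2 gives a point $a\in Z\cap D$ with $d_2(a)\ge\kappa^4/10$. By (3.4) and (3.5),
$$J(\nu^a)-J(\nu)\ge-2C_3\rho+\kappa^{18}/40=(C_1^{18}/40-2C_3)\rho .$$
This is positive once $C_1$ is large. In both cases the maximality of $\nu$ is contradicted, which proves (3.3). □

**Theorem 3.1** *Let $\zeta\in[-R,R]^m$ have independent, identically distributed, symmetric coordinates with $\mathbb E\zeta_i^2=1$. Suppose that $\zeta_i^2$ takes at most $p$ values. Then*
$$\mathbb Eh(\zeta)\ge\mathbb Eh(\xi)-CpLR\sqrt m\,(\ell/m)^{1/54}.$$

**Proof:** The law of $\zeta_i^2$ is a mixture of at most $p$ laws of mean one, each with at most two atoms. Indeed, unless it is the point mass at 1, it has atoms $\alpha<1<\beta$. Subtracting the largest possible multiple of the mean-one law on $\{\alpha,\beta\}$ removes an atom, and we repeat.

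Assign each coordinate independently to a term of this mixture, according to the weights, and condition on the assignment. This divides the coordinates into at most $p$ classes. Starting from $\xi$, change the classes to their assigned laws one at a time.

At each change, condition on the coordinates outside the class. They lie in $[-R,R]$, because $R\ge1$. Apply Lemma 3.1 with $\theta=1$ to the function of the remaining $m'\le m$ variables. The loss is at most $CLR\,\ell^{1/54}(m')^{1/2-1/54}$, which increases with $m'$. Summing over the classes proves the theorem. □

The decomposition into two-point laws is the one used in Skorokhod's embedding, and the stepwise replacement is Lindeberg's. Invariance principles under other measures of complexity are known, for example the one of Harsha, Klivans and Meka [10] for polytopes with few facets. We have not tried to optimize the exponent $1/54$.

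## 4 COUPLING - All Shifts at Once

Theorem 3.1 suggests that $K$ passes close to a typical Gaussian vector. This alone is not enough for (1.5). The shift $u$ may be arbitrarily large, so the equations $\mathbb Ex_i^2=1$ must hold exactly. We obtain them by using several Gaussian vectors together.

Let $r,m$ be positive integers with $rm\le n\le2rm$. For $x\in\mathbb R^n$ define the vector of block averages $\bar x\in\mathbb R^m$ by
$$\bar x_j:=\frac1r\sum_{(j-1)r<i\le jr}x_i .$$
Section 5 uses only the case $r=1$, $m=n$, in which $\bar x=x$.

**Theorem 4.1** *There is a constant $C_0$ with the following property. Let $K$ be a relaxed set, let $0<\varepsilon\le1/2$, and suppose that*
$$m\ge\varepsilon^{-C_0}\ell(K),\qquad T\ge\varepsilon^{-C_0}r .$$
*Let $G$ be an $m\times T$ matrix with independent standard normal entries. Then, with probability at least $1-\varepsilon$ over $G$, there is a random pair $(x,w)$ such that $x$ is admissible for $K$, $w$ is uniform on $\{\pm e_1,\ldots,\pm e_T\}$, and*
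$$\mathbb E_{x,w}\|\bar x-Gw\|_{\rm av}^2\le\varepsilon .$$

**Proof:** It suffices to treat $\varepsilon\le1/6$ and to obtain $C\varepsilon$ for both the failure probability and the error. The stated form follows by rescaling $\varepsilon$ and increasing $C_0$.

*Step 1: discretization.* Round a standard normal variable $g$ toward zero to a multiple of $\varepsilon$, and clip it at $\pm1/\varepsilon$. The error is at most $\varepsilon+\varepsilon g^2$, whose $L^2$ norm is at most $3\varepsilon$. Rescale the result to variance one and call it $\psi(g)$. Then:

- $\psi$ is odd and $|\psi|\le R:=2/\varepsilon$;
- $\psi^2$ takes at most $2\varepsilon^{-2}$ values;
- $\mathbb E(\psi(g)-g)^2\le36\varepsilon^2$.

Let $G'$ be obtained by applying $\psi$ to each entry of $G$.

*Step 2: one shift.* Put $\Delta_u(x):=\sum_iu_i(1-x_i^2)$, and define
$$U:=\{u:\ \max_K\Delta_u\le1\},\qquad h_u(z):=\max_{x\in K}\big\{\langle z,\bar x\rangle_{\rm av}-\varepsilon\|\bar x\|_{\rm av}^2+\Delta_u(x)\big\}.$$
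By Lemma 2.1, $h_u$ is $N(K)$-tame. Every sign vector in $\mathbb R^m$ equals $\bar x$ for some $x\in F$. Hence $h_u\ge-\varepsilon$ everywhere, and $h_u\ge1-\varepsilon$ at sign vectors.

Let $u\in U$ and $z\in[-R,R]^m$. A maximizer $x$ satisfies
$$-\varepsilon\le h_u(z)\le R\|\bar x\|_{\rm av}-\varepsilon\|\bar x\|_{\rm av}^2+1 .$$
It follows that $\|\bar x\|_{\rm av}\le2R/\varepsilon=4\varepsilon^{-2}$ and that
$$h_u(z)\le1+R^2/(4\varepsilon)\le2\varepsilon^{-3}. \tag{4.1}$$
The bound on the maximizers shows that $h_u$ is $4\varepsilon^{-2}m^{-1/2}$-Lipschitz on $[-R,R]^m$.

Now set $H(u):=\mathbb E_w\,h_u(G'w)$, an average of $2T$ terms. For $u\in U$ and large $C_0$, Theorem 3.1 gives
$$\mathbb E_GH(u)\ge1-\varepsilon-C\varepsilon^{-5}(\ell(K)/m)^{1/54}\ge1-2\varepsilon .$$
As a function of the $mT$ entries of $G'$, the quantity $H(u)$ is convex and $4\varepsilon^{-2}(mT)^{-1/2}$-Lipschitz. So (1.6) yields
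$$\Pr\{H(u)<1-3\varepsilon\}\le C\exp(-c\varepsilon^8mT)\qquad\text{for each }u\in U. \tag{4.2}$$

*Step 3: all shifts.* The set $U$ is closed and convex, and it contains a neighbourhood of $0$ because $K$ is bounded. For $b>0$ let $U_b:=\{u\in U:\|u\|\le b\}$.

Suppose that $H(u_0)<1-5\varepsilon$ for some $u_0\in U_b$. Since $H$ is convex in $u$, (4.1) shows that $H<1-3\varepsilon$ on the set
$$(1-\varepsilon^4)u_0+\varepsilon^4U_b\subseteq U_b .$$
This set occupies the fraction $\varepsilon^{4n}$ of the volume of $U_b$. By Fubini's theorem, the expected fraction of $U_b$ on which $H<1-3\varepsilon$ is at most the right side of (4.2). By Markov's inequality, such a $u_0$ exists with probability at most
$$C\varepsilon^{-4n}\exp(-c\varepsilon^8mT)\le\varepsilon2^{-n}. \tag{4.3}$$
The last inequality holds for large $C_0$, because $mT\ge\varepsilon^{-C_0}n/2$.

The bound does not depend on $b$. Letting $b\to\infty$, we find that $H\ge1-5\varepsilon$ on all of $U$, outside an event of probability at most $\varepsilon2^{-n}$. In that case
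$$\mathbb E_w\max_{x\in K}\big\{\langle G'w,\bar x\rangle_{\rm av}+\Delta_u(x)\big\}\ge1-5\varepsilon\qquad\text{for all }u\in\mathbb R^n. \tag{4.4}$$
For $u\in U$ this holds because the left side is at least $H(u)$. For $u\notin U$, use one fixed $x$ with $\Delta_u(x)>1$ and the fact that $\mathbb Ew=0$.

*Step 4: duality.* Let $(x,w)$ range over all random pairs with $x\in K$ and $w$ uniform. The vectors
$$\big(\mathbb E\langle G'w,\bar x\rangle_{\rm av},\ 1-\mathbb Ex_1^2,\ \ldots,\ 1-\mathbb Ex_n^2\big)$$
form a compact convex set, namely an average of $2T$ convex hulls of compact sets. By the minimax theorem [22, Corollary 37.3.2], (4.4) provides a pair with $x$ admissible and
$$\mathbb E\langle G'w,\bar x\rangle_{\rm av}\ge1-5\varepsilon.$$

Jensen's inequality gives $\mathbb E\|\bar x\|_{\rm av}^2\le1$. By the inequalities of Chebyshev and Markov, outside an event of probability $C\varepsilon$ we also have
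$$\mathbb E_w\|G'w\|_{\rm av}^2\le1+\varepsilon,\qquad\mathbb E_w\|(G-G')w\|_{\rm av}^2\le\varepsilon .$$
Expanding the square gives $\mathbb E\|\bar x-G'w\|_{\rm av}^2\le11\varepsilon$. Hence $\mathbb E\|\bar x-Gw\|_{\rm av}^2\le24\varepsilon$. □

**Remark 4.1** The only exceptional event that depends on $K$ is the one in (4.3). So the theorem holds simultaneously for any list of at most $2^n$ relaxed sets with a common bound on $\ell(K)$. The matrices constructed below depend on $K$ only through that bound. Therefore Theorems 5.1 and 6.1 remain true for the minimum of $B_K$ over such a list, with $\ell(K)$ replaced by the common bound. For example, one may inspect $Q$ and then decide which $o(n)$ of the constraints $x_i^2=1$ to add to the sphere.

## 5 LOWER BOUND 1 - The Semidefinite Value

We now show that $B_K$ is, up to a small error, at least the value of any feasible matrix in (1.3) whose entries are mostly small, once the variables are put in random order.

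**Theorem 5.1** *Let $n$ run through an infinite set of integers, and let $K_n\subset\mathbb R^n$ be relaxed sets with $\ell(K_n)=o(n)$. Let $Q_n$ be symmetric with $\|Q_n\|=O(1)$. Let $X_n$ be feasible in (1.3) with $\|X_n\|_{\rm Fr}=o(n)$. If $\Pi$ is a uniformly random permutation matrix, then for every $\gamma>0$,*
$$\Pr\big\{B_{K_n}(\Pi Q_n\Pi^\top)\ge\operatorname{trace}Q_nX_n-\gamma n\big\}\to1 .$$

**Proof:** We drop the index $n$ and assume $\|Q\|\le1$. Fix $\varepsilon\in(0,1/2]$, and take $r=1$, $m=n$ and $T=\lceil\varepsilon^{-C_0}\rceil$. Theorem 4.1 applies for large $n$. Let $G$ be as in that theorem. Let $Y$ be an $n\times T$ matrix, independent of $G$, whose columns are independent centered Gaussian vectors with covariance $X$.

Each row of $Y$ is standard normal in $\mathbb R^T$, and rows $i$ and $j$ have cross-covariance $X_{ij}I$. Let $\phi$ be a bounded continuous function on $\mathbb R^T$, or the squared norm. The covariance of the values of $\phi$ at rows $i$ and $j$ is a continuous function of $X_{ij}\in[-1,1]$ that vanishes at $0$. Since $\sum_{i,j}X_{ij}^2=o(n^2)$, the average of $\phi$ over the rows has variance tending to zero.

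Hence the empirical law of the rows of $Y$ converges in $W_2$, in probability, to the standard normal law on $\mathbb R^T$. The same holds for $G$. An optimal transport between two empirical laws on $n$ points can be taken to be a permutation, so
$$\min_\Pi\|G-\Pi Y\|_{\rm Fr}^2/n\to0\quad\text{in probability.} \tag{5.1}$$
Choose $\Pi$ uniformly among the minimizers. The law of $G$ is invariant under row permutations, so $\Pi$ is uniformly distributed.

Let $(x,w)$ be the pair from Theorem 4.1, and put $y:=\Pi Yw$ and $Q':=\Pi Q\Pi^\top$. Below, $\mathbb E$ refers to $(x,w)$, and $o(\cdot)$ is meant in probability. By (5.1),
$$d:=\big(\mathbb E\|x-y\|_{\rm av}^2\big)^{1/2}\le\sqrt\varepsilon+o(1).$$
Since $\mathbb E\|x\|_{\rm av}^2=1$, the Cauchy-Schwarz inequality gives
$$|\mathbb E\,x^\top Q'x-\mathbb E\,y^\top Q'y|\le d(2+d)n .$$

Moreover $\mathbb E\,y^\top Q'y=T^{-1}\operatorname{trace}Y^\top QY$. As a function of $Y$, this has mean $\operatorname{trace}QX$ and variance
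$$2T^{-1}\operatorname{trace}\big((QX)^2\big)\le2\|X\|_{\rm Fr}^2=o(n^2).$$
By (1.5), we conclude that $B_K(Q')\ge\operatorname{trace}QX-4\sqrt\varepsilon\,n$ with probability at least $1-\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, the theorem follows. □

**Corollary 5.1** *For every $\gamma>0$ there is a $\delta>0$ such that every relaxed set $K\subset\mathbb R^n$ with $\ell(K)\le\delta n$ has the following properties.*

1. *$B_K(Q)\ge(1/\alpha_{GW}-\gamma)\mu^*(Q)$ for the Laplacian $Q\ne0$ of some graph on $n$ vertices with nonnegative weights.*
2. *$B_K(Q)\ge(\pi/2-\gamma)\mu^*(Q)$ for some nonzero $Q\succeq0$.*

**Proof:** By [8] there is a Laplacian $Q_0$, of some order $s$, with $B(Q_0)>(1/\alpha_{GW}-\gamma)\mu^*(Q_0)$. Let $X_0$ be optimal for $Q_0$ in (1.3). If no $\delta$ works for the first claim, there is a sequence of counterexamples with $\ell(K)/n\to0$. Since $\ell(K)\ge1$, their dimensions tend to infinity.

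Let $Q_n$ be the direct sum of $\lfloor n/s\rfloor$ copies of $Q_0$ and a zero block. Let $X_n$ be the direct sum of as many copies of $X_0$ and an identity block. Then $\|X_n\|_{\rm Fr}=O(\sqrt n)$, and
$$\operatorname{trace}Q_nX_n=\lfloor n/s\rfloor B(Q_0),\qquad\mu^*(\Pi Q_n\Pi^\top)=\lfloor n/s\rfloor\mu^*(Q_0).$$
Theorem 5.1 now gives a contradiction. For the second claim, start from a matrix $Q_0\succeq0$ with $B(Q_0)>(\pi/2-\gamma)\mu^*(Q_0)$. Such matrices go back to Grothendieck, see [2]. □

The conclusion is not confined to specially constructed instances.

**Corollary 5.2** *Let $K_n$ be relaxed sets with $\ell(K_n)=o(n)$. Let $Q_n$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Then for every $\gamma>0$, with probability tending to one, $B_{K_n}(Q_n)\ge(1-\gamma)B(Q_n)$.*

**Proof:** Almost surely $\|Q_n\|\to2$, so $B(Q_n)\le(2+o(1))n$. We use the feasible matrix of Montanari and Sen [16].

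Fix a small $\beta>0$, and let $P$ be the projection onto the top $\lceil\beta n\rceil$ eigenvectors of $Q_n$. Its range is uniformly distributed, so $\max_i|P_{ii}-\beta|\to0$ almost surely. The matrix $X_n$ with entries $P_{ij}/\sqrt{P_{ii}P_{jj}}$ is feasible in (1.3), and $\|X_n-P/\beta\|\to0$.

Hence $\|X_n\|_{\rm Fr}=O(\sqrt n)$. By the semicircle law, $\operatorname{trace}Q_nX_n\ge(2-\gamma)n$ for large $n$, provided that $\beta$ is small enough. Apply Theorem 5.1 conditionally on the $Q_n$, and note that $\Pi Q_n\Pi^\top$ has the same law as $Q_n$. □

## 6 LOWER BOUND 2 - The Logarithmic Ratio

If $Q\neq0$ has zero diagonal, then $x^\top Qx$ has mean zero on $F$ and is not constant there, so $\mu^*(Q)>0$. The polynomial dependence on $\varepsilon$ in Theorem 4.1 gives a quantitative result for such matrices.

**Theorem 6.1** *Let $n\ge2$, and let $K\subset\mathbb R^n$ be a relaxed set with $N(K)<\infty$. Then there is a symmetric $Q\ne0$ with zero diagonal such that*
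$$B_K(Q)\ge c\,\log\big(n/\ell(K)\big)\,\mu^*(Q).$$

**Proof:** Put $\eta:=(\ell(K)/n)^{c_1}$ for a small constant $c_1$. Since $B_K\ge\mu^*$ always holds, we may assume that $\eta$ is below any given absolute constant. Set
$$\varepsilon:=\eta/100,\qquad r:=\lceil\eta^{-2}\rceil,\qquad m:=\lfloor n/r\rfloor,\qquad T:=\lceil\varepsilon^{-C_0}r\rceil .$$
If $c_1$ is small enough, then $m\ge\varepsilon^{-C_0}\ell(K)$ and $m\ge\eta^{-3}T$. Define $\rho$ by $\Pr\{|g|\ge2\rho\}=9\eta$, where $g$ is standard normal. Then $\rho\ge1$ and $\rho^2\ge c\log(1/\eta)$.

By Theorem 4.1 and Section 1.1, each of the following has probability tending to one as $\eta\to0$. Fix a matrix $G$ that satisfies all of them.

- The pair $(x,w)$ of Theorem 4.1 exists.
- $\|G\|\le2\sqrt m$ and $\|G\|_{\rm Fr}^2\ge0.9\,mT$.
- For every unit vector $a$, at least $8\eta m$ coordinates of $Ga$ have absolute value at least $2\rho$.

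Let $V$ be the range of $G$, and let $P$ be the orthogonal projection onto $V$. The last two properties imply that
$$\text{every }p\in V\text{ has at least }8\eta m\text{ coordinates with }|p_j|\ge\rho\|p\|_{\rm av}. \tag{6.1}$$
Consider the quadratic form on $\mathbb R^m$ given by
$$\omega(v):=\eta\|v\|_{\rm av}^2-\|v-Pv\|_{\rm av}^2=\eta\|Pv\|_{\rm av}^2-(1-\eta)\|v-Pv\|_{\rm av}^2 .$$

We first bound $\omega$ on $[-1,1]^m$. Let $v$ lie in this box and put $p:=Pv$. If $\rho\|p\|_{\rm av}\le2$, then $\omega(v)\le4\eta/\rho^2$. Otherwise $|v_j-p_j|\ge\rho\|p\|_{\rm av}/2$ on the coordinates in (6.1). In that case $\|v-p\|_{\rm av}^2\ge2\eta\rho^2\|p\|_{\rm av}^2$, and so $\omega(v)\le0$. Thus
$$\omega(\bar y)\le4\eta/\rho^2\qquad\text{for all }y\in F. \tag{6.2}$$

Next consider the admissible vector $x$. Since $Gw\in V$, we have $\mathbb E\|\bar x-P\bar x\|_{\rm av}^2\le\varepsilon$. Also $\mathbb E\|\bar x\|_{\rm av}^2\ge(\sqrt{0.9}-\sqrt\varepsilon)^2\ge0.6$. Hence
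$$\mathbb E\,\omega(\bar x)\ge\eta/2. \tag{6.3}$$

Let $Q_1$ be the matrix of the form $y\mapsto\omega(\bar y)$ on $\mathbb R^n$. Then
$$|\operatorname{trace}Q_1|=\frac{|\operatorname{trace}(P-(1-\eta)I)|}{mr}\le\frac1r\le\eta^2 .$$
Let $Q$ be $Q_1$ with its diagonal set to zero. This subtracts $\operatorname{trace}Q_1$ from each value on $F$ and from the expected value at $x$. By (1.5), (6.2) and (6.3),
$$\mu^*(Q)\le4\eta/\rho^2+\eta^2,\qquad B_K(Q)\ge\eta/2-\eta^2>0 .$$
In particular $Q\neq0$, and the ratio is at least $c\log(1/\eta)=cc_1\log(n/\ell(K))$. □

The form $\omega$ is a sampled version of the one used by Khot and O'Donnell [12], a projection onto linear functions in Gaussian space minus a multiple of the identity. For the sphere, Theorem 6.1 recovers the lower bound of Alon, Makarychev, Makarychev and Naor [1]. What is new is that (6.3) can be achieved inside an arbitrary $K$ with $\ell(K)/n$ small.

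**Corollary 6.1** *If a relaxed set $K$ is defined by $s$ weak inequalities of degree at most two, $1\le s\le n/2-1$, then $B_K(Q)\ge c\log(n/s)\,\mu^*(Q)$ for some $Q\neq0$ with zero diagonal. If $s=o(n)$, then $\ell(K)=o(n)$ and the results of Section 5 apply.*

**Proof:** Lemma 2.1 gives $\ell(K)\le Cs\log(Cn/s)$. Now use Theorem 6.1. □

**Example 6.1** *We show that $2^{\delta n}$ local maxima suffice for a bounded ratio.* For $R\ge1$, intersect the sphere with an enlarged box:
$$K_R:=\{x:\ \|x\|^2=n,\ |x_i|\le R\ \forall i\}.$$
If $Q$ has zero diagonal, then $x^\top Qx$ is affine in each variable, so its maximum over $[-R,R]^n$ is $R^2\mu^*(Q)$. Taking $u=0$ gives
$$B_{K_R}(Q)\le R^2\mu^*(Q). \tag{6.4}$$

At most $n/R^2$ box constraints are active at any point of $K_R$. A local maximizer is a critical point on the sphere obtained by fixing its active coordinates, or else that sphere is a single point.

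For almost every quadratic, each of these finitely many spheres has at most $2n$ critical points. To see this, diagonalize the restricted objective as $\sum_i(\lambda_iy_i^2+2b_iy_i)$. Generically the $\lambda_i$ are distinct and the $b_i$ are nonzero. The critical points then correspond to the values $\lambda$ at which $\sum_ib_i^2/(\lambda-\lambda_i)^2$ equals the squared radius, and there are at most $2n$ of these. By Lemma 2.1,
$$N(K_R)\le2n\sum_{j\le n/R^2}\binom nj2^j\le2n\,(2\mathrm eR^2)^{n/R^2}.$$

So for any $\delta\in(0,1)$, the choice $R^2=C\delta^{-1}\log(2/\delta)$ gives $\ell(K_R)\le\delta n$ for large $n$, while the ratio (6.4) does not depend on $n$.

The example also shows that $o(n)$ cannot be replaced by $\delta n$ in the hypothesis on $\ell(K_n)$ in Theorem 5.1. Take $Q_0$ with zero diagonal and $B(Q_0)>R^2\mu^*(Q_0)$, which exists by [1], and form direct sums as in Corollary 5.1. By (6.4), the conclusion of the theorem fails for every permutation.

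## 7 CONCLUSION

Poljak and Wolkowicz found that three natural relaxations lead to one bound. We have shown that no compact set in the original variables, fixed in advance, improves the worst-case ratio of that bound for max-cut by a fixed amount, unless an open set of quadratics has $2^{\Omega(n)}$ local maximizers on it. For objectives with zero diagonal, exponentially many local maximizers are necessary for a bounded ratio, and any positive exponential rate is sufficient.

Several questions remain. For $\ell(K)\le\delta n$ and large $n$, the best ratio on matrices with zero diagonal lies between $c\log(1/\delta)$ and $C\delta^{-1}\log(2/\delta)$, and we do not know its order. We also do not know whether the hypothesis $\|X_n\|_{\rm Fr}=o(n)$ can be removed from Theorem 5.1. Finally, $N(K)$ takes all quadratics into account. Our proof does not show that the many local maximizers belong to the optimally shifted objective of a particular instance, and it would be interesting to know when they must.
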